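\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\grpG}{\mathbf{G}}
\newcommand{\SO}{\mathbf{SO}}
\newcommand{\SE}{\mathbf{SE}}
\newcommand{\gothg}{\mathfrak{g}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\inert}{\mathbb{I}}
\newcommand{\td}{\mathrm{d}}
\newcommand{\ddt}{\frac{\td}{\td t}}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\diag}{diag}

\title{Almost Global Equivariant Tracking on Matrix Lie Groups:\\ A Square-Root Threshold for the Growth of the Reference}
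\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The equivariant tracking control of Hampsey, van Goor, Banavar and Mahony applies energy shaping to the error of a fully actuated system with left-invariant kinetic energy on a matrix Lie group.
It is known to track locally when the reference, its adjoint operators and its velocity are bounded.
In this paper, we show that the same control, with any navigation function and any positive-definite damping, tracks from almost every initial state whenever an explicit growth index of the reference is $o(\sqrt t)$.
This allows unbounded configurations and unbounded velocities, and on a compact group it only requires the reference speed to be $o(\sqrt t)$.
Over the class of all groups the condition cannot be relaxed to $O(\sqrt t)$: in a seven-dimensional example, an open set of solutions converges to a nondegenerate saddle of the potential.
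Local tracking holds whenever the index has a Lipschitz majorant $\rho$ with $\int_0^\infty\rho^{-2}\,\td t=\infty$, and examples on $\SO(3)$ and $\SE(2)$ show that this test is also sharp.
Under the original boundedness assumptions, the error energy averaged over a compact set of initial states decays exponentially, with constants that depend on the reference only through its bounds.
\end{abstract}

\section{Introduction}

Energy shaping and damping injection are among the most widely used tools in the control of mechanical systems.
For a fixed set point their global behaviour is well understood: Koditschek \cite{Kod} showed that a damped system whose potential is a navigation function reaches the minimum from almost every initial state.
For a moving reference there are two main lines of work.
The first uses feedforward terms to make the error dynamics autonomous, so that the set-point theory applies.
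This gives almost global tracking on Lie groups, by Maithripala \textit{et al.}~\cite{MBD}, and on homogeneous spaces, by Welde and Kumar \cite{WK}, whose theorem assumes a bounded reference velocity.
The second only compensates the power that the reference supplies to the error, and leaves a time-varying closed loop.
The geometric control of Bullo and Murray \cite{BM,BL} is of this kind, and is locally exponentially stable for bounded reference velocities.

Hampsey \textit{et al.}~\cite{H25} recently gave the second approach a Hamiltonian form.
They showed that the right-invariant error on the cotangent group obeys a Lie-Poisson equation with time-varying inertia, and derived from it the Equivariant Tracking (EqT) control.
Their main result \cite[Theorem 6.2]{H25} is local asymptotic stability when $Q_d$, $\Ad_{Q_d}$ and $\Ad_{Q_d^{-1}}$ are bounded, where $Q_d$ is the reference configuration.
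The proof also uses a bound on the reference velocity.
An earlier paper \cite{H24} treats a particular potential, obtaining convergence to the set of equilibria and, on $\SO(3)$, instability of the undesired ones.
A later paper \cite{H26} applies the design to $\SE(3)$ with a local analysis.
Instability of an equilibrium does not bound the size of the set that it attracts, and the classical stable manifold theorem is not available for a time-varying closed loop.

In this paper, we determine how far the EqT control works, with no change to the control and no condition on the size of the gains.
We attach to a reference a growth index $\kappa(t)$, defined in \eqref{eq:kappa}.
On a compact group it is at most a constant times $1+|V_d(t)|$, where $V_d$ is the reference velocity.
For kinetic energy Hamiltonians and navigation function potentials, we prove the following.
\begin{enumerate}
\item If $\kappa(t)=o(\sqrt t)$, the reference is tracked from every initial state outside a closed null set (Theorem \ref{thm:main}(b)).
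For every $c>0$ there is a system on a seven-dimensional group, with $\kappa(t)\sim c\sqrt t$, for which an open set of solutions converges to a saddle (Theorem \ref{thm:trap}).
\item If $\kappa\le\rho$ with $\rho$ Lipschitz and $\int_0^\infty\rho^{-2}=\infty$, the reference is tracked from every state whose error energy is below that of the lowest saddle (Theorem \ref{thm:main}(a)).
The integral test is necessary and sufficient for a family of spins on $\SO(3)$ and a family of translations on $\SE(2)$ (Theorems \ref{thm:spin} and \ref{thm:line}).
\item If $\Ad_{Q_d}$, its inverse and $V_d$ are bounded, the mean error energy over a compact set of initial errors decays exponentially, uniformly over all references with the same bounds (Theorem \ref{thm:main}(c)).
\end{enumerate}
The positive results need no bound on the reference input.
When $\Ad_{Q_d}$ and its inverse are bounded they also hold for the right-invariant form of the control in \cite{BL}.
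The thresholds concern the EqT control with fixed gains.
They do not restrict designs with autonomous error dynamics, and we show that a scalar gain schedule removes them.

Several of our tools have a long history.
Adding a small cross term to the energy is standard \cite{Kod,BM}.
Growth conditions for unbounded damping in Euclidean space were obtained by Artstein and Infante \cite{AI} and by Pucci and Serrin \cite{PS}.
Our integral test is a criterion of that type, and the time-dependent weight in the cross term follows \cite{PS}.
The combination of a deformed energy with a gradient inequality is as in \cite{HJ}, and indefinite quadratic forms are classical in the theory of dichotomies \cite{Cop}.
Mu\c{s}at and Boumal \cite{MB} prove non-autonomous saddle avoidance for maps whose linearisations contract and expand along fixed subspaces.
Here there need be no fixed splitting, and the expansion rate may tend to zero.
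We compensate by showing that solutions approach a saddle faster than any power of $t$.
The example at the threshold borrows its mechanism from sideband cooling in Penning traps \cite{BG}.

Section \ref{sec:prelim} fixes notation.
Section \ref{sec:lp} proves a stabilisation theorem for Lie-Poisson systems with unbounded time-varying coefficients.
Section \ref{sec:error} recalls the error system, and Section \ref{sec:tracking} deduces the tracking theorem.
Sections \ref{sec:so3} and \ref{sec:planar} contain the examples that establish sharpness.

\section{Preliminaries}
\label{sec:prelim}

Let $\grpG$ be a matrix Lie group of dimension $n$, with identity $I$ and Lie algebra $\gothg$.
We write $\Ad_QU=QUQ^{-1}$ and $\ad_UV=UV-VU$.
A star denotes the dual of a linear map, and $A^{-\ast}=(A^{-1})^\ast$.
A fixed inner product identifies $\gothg^\ast$ with $\gothg$ and defines all norms.
Volume on $\grpG\times\gothg^\ast$ is the product of a Haar measure and Lebesgue measure.
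The letter $C$ denotes a positive constant that may change from line to line.
A function of time is \emph{rapidly decreasing} if it is $O(t^{-j})$ for every $j$.

\begin{definition}
A \emph{navigation function} is a smooth proper Morse function $\Upsilon:\grpG\to[0,\infty)$ whose only local minimum is at $I$, with $\Upsilon(I)=0$.
Its other critical points, including any maxima, are called \emph{saddles}.
The least value of $\Upsilon$ at a saddle is denoted $\Upsilon_1$, with $\Upsilon_1=\infty$ if there are no saddles.
The trivialised differential $\zeta:\grpG\to\gothg^\ast$ is given by $\langle\zeta(Q),U\rangle=\td\Upsilon(Q)[QU]$.
\end{definition}

Throughout, $\Upsilon$ is a navigation function.
Each sublevel set is compact and contains finitely many critical points, and the Hessian at a saddle has a negative eigenvalue.
If $c$ is a critical value and $(c,\ell]$ contains no critical value, then
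\begin{equation}\label{eq:loj}
\Upsilon-c\le C|\zeta|^2\quad\text{and}\quad|\zeta|^2\le C\Upsilon\qquad\text{on }\{\Upsilon\le\ell\}.
\end{equation}
The first inequality holds near critical points of value $c$ by nondegeneracy, and near lower critical points because its left side is negative.
Elsewhere $|\zeta|$ is bounded below.
The second follows from nondegeneracy at $I$ and compactness.

\section{Time-Varying Lie-Poisson Systems}
\label{sec:lp}

For $t\ge0$, let $\inert_t:\gothg\to\gothg^\ast$ be symmetric, positive definite and $C^1$ in $t$.
Let $D_t:\gothg\to\gothg^\ast$ be linear and continuous in $t$.
We study the closed loop
\begin{equation}\label{eq:cl}
\dot Q=QV,\qquad\dot P=\ad_V^\ast P-D_tV-\zeta(Q),\qquad V=\inert_t^{-1}P,
\end{equation}
under the standing assumption that, for some $r>0$,
\begin{equation}\label{eq:diss}
\langle(D_t+\tfrac12\dot\inert_t)U,U\rangle\ge r|U|^2\qquad\text{for all }U\in\gothg,\ t\ge0.
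\end{equation}
The operator $D_t$ collects damping, gyroscopic forces and the compensation for the varying inertia.
The closed loop of \cite[Theorem 3.2]{H25} has this form.

Set $h_t(P)=\frac12\langle P,\inert_t^{-1}P\rangle$ and $\calL=h_t(P)+\Upsilon(Q)$.
Since $\langle\ad_V^\ast P,V\rangle=0$,
\begin{equation}\label{eq:Ldot}
\dot\calL=-\langle(D_t+\tfrac12\dot\inert_t)V,V\rangle\le-r|V|^2.
\end{equation}
On a compact time interval $|\dot\calL|\le C\calL$.
Every solution therefore extends to $[0,\infty)$, and the flow between any two times is a diffeomorphism of $\grpG\times\gothg^\ast$.

\begin{definition}
An \emph{envelope} for \eqref{eq:cl} is a Lipschitz function $\rho:[0,\infty)\to[1,\infty)$ with $\|\inert_t\|\le\rho(t)^2$ and $\|D_t\|\le\rho(t)$.
We write $\sigma(t)=\int_0^t\rho(s)^{-2}\,\td s$.
\end{definition}

An envelope is fixed for the rest of this section, and differential inequalities involving it hold almost everywhere.
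No uniform lower bound on $\inert_t$ is assumed.
Whenever $P=\inert_tV$, one has
\begin{equation}\label{eq:basic}
|P|\le\rho^2|V|,\qquad|P|^2\le2\rho^2h_t(P),\qquad2h_t(P)\le\rho^2|V|^2.
\end{equation}

\subsection{Energy estimates}

\begin{lemma}\label{lem:strict}
Let $\ell>0$ and $Z=h_t(P)+|\zeta(Q)|^2$.
There is $\varepsilon\in(0,1]$, depending only on $\Upsilon$, $r$, $\ell$ and the Lipschitz constant of $\rho$, such that $F=\calL+\varepsilon\rho^{-2}\langle P,\zeta(Q)\rangle$ satisfies
\begin{equation}\label{eq:F}
|F-\calL|\le Z,\qquad\dot F\le\tfrac12\dot\calL-\tfrac\varepsilon2\rho^{-2}|\zeta|^2\le-\tfrac\varepsilon2\rho^{-2}Z
\end{equation}
along any solution, from the time at which $\calL\le\ell$.
\end{lemma}

\begin{proof}
By \eqref{eq:basic}, $\rho^{-2}|\langle P,\zeta\rangle|\le\sqrt{2h_t(P)}\,|\zeta|\le Z$.
On $\{\Upsilon\le\ell\}$ one has $|\zeta|\le C$ and $|\dot\zeta|\le C|V|$.
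Using $|P|\le\rho^2|V|$ and $\|D_t\|\le\rho$,
\begin{align*}
\ddt\big(\rho^{-2}\langle P,\zeta\rangle\big)
&=-2\dot\rho\rho^{-3}\langle P,\zeta\rangle+\rho^{-2}\langle\ad_V^\ast P-D_tV-\zeta,\zeta\rangle+\rho^{-2}\langle P,\dot\zeta\rangle\\
&\le-\rho^{-2}|\zeta|^2+C\rho^{-1}|V||\zeta|+C|V|^2
\le-\tfrac12\rho^{-2}|\zeta|^2+C_1|V|^2.
\end{align*}
Take $\varepsilon=\min\{1,r,r/(2C_1)\}$.
Then $\varepsilon C_1|V|^2\le-\frac12\dot\calL$ by \eqref{eq:Ldot}, and $\frac12\dot\calL\le-r\rho^{-2}h_t(P)$ by \eqref{eq:basic}.
\end{proof}

\begin{lemma}\label{lem:decay}
Suppose $\sigma(t)\to\infty$.
For every solution, $Q(t)$ accumulates at a critical point of $\Upsilon$ whose value $c$ satisfies $0\le\calL(t)-c=O(e^{-\lambda\sigma(t)})$ for some $\lambda>0$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:strict} with $\ell>\calL(0)$.
The function $F$ is bounded, so $\int_0^\infty\rho^{-2}Z<\infty$.
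Hence $Z(t_j)\to0$ along a sequence $t_j\to\infty$.
After passing to a subsequence, $Q(t_j)$ tends to a critical point, of value $c$ say.
Both $\calL$ and $F$ are nonincreasing, so both tend to $c$.
Integrating $\dot F\le\frac12\dot\calL$ over $[t,\infty)$ gives
\begin{equation}\label{eq:compare}
0\le\calL-c\le2(F-c).
\end{equation}
Once there is no critical value in $(c,\calL(t)]$, the inequalities \eqref{eq:loj} and \eqref{eq:F} give $F-c\le CZ$.
From then on
\begin{equation}\label{eq:Fdecay}
\dot F\le-\lambda\rho^{-2}(F-c),
\end{equation}
and the result follows from \eqref{eq:compare}.
\end{proof}

\subsection{Pairs of solutions near a saddle}

Near a critical point $Q_\ast$ we use the chart $Q=Q_\ast\exp(x)$, $x\in\gothg$.
In this chart $\dot x=E(x)V$, where $E$ is smooth and $E(0)$ is the identity.
The derivative of $\zeta$ at $x=0$ is the Hessian $H$ of $\Upsilon$, which is symmetric and invertible.
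For two solutions $(x_j,P_j)$, $j=1,2$, put
\begin{gather*}
y=x_1-x_2,\qquad p=P_1-P_2,\qquad v=\inert_t^{-1}p,\\
N=h_t(p)+|y|^2,\qquad S=|v|^2+\rho^{-2}|y|^2,\qquad\gamma_j=|x_j|+|P_j|+\rho|V_j|.
\end{gather*}
Note that $N\le\rho^2S$ by \eqref{eq:basic}.

\begin{lemma}\label{lem:pair}
There are $\varepsilon,\delta,\mu,C>0$, depending only on $\Upsilon$, $Q_\ast$, $r$ and the Lipschitz constant of $\rho$, with the following property.
Define
\[
q=h_t(p)+\tfrac12\langle Hy,y\rangle+\varepsilon\rho^{-2}\langle p,Hy\rangle,\qquad g=C(\gamma_1+\gamma_1^2+\gamma_2+\gamma_2^2).
\]
While $|x_j|+|P_j|\le\delta$ for $j=1,2$, one has
\begin{equation}\label{eq:pair}
|q|\le CN,\qquad\dot q\le-\mu S+gN,\qquad\dot N\le C\rho S+gN.
\end{equation}
\end{lemma}

\begin{proof}
The first bound follows from $|p|\le\rho\sqrt{2N}$.
Subtracting the two copies of \eqref{eq:cl} gives $\dot y=v+e_1$ and $\dot p=-D_tv-Hy+e_2$, where
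\begin{align*}
e_1&=(E(x_1)-E(0))v+(E(x_1)-E(x_2))V_2,\\
e_2&=\ad_{V_1}^\ast p+\ad_v^\ast P_2-(\zeta(x_1)-\zeta(x_2)-Hy).
\end{align*}
Let $\gamma=\gamma_1+\gamma_2$ and $a=\sum_j(|x_j|+|P_j|)$, so that $a\le\min\{2\delta,\gamma\}$.
Then $|e_1|+|e_2|\le C(a|v|+\gamma\sqrt N)$, and so
\begin{equation}\label{eq:rem}
\mathcal E:=(|v|+\sqrt N)(|e_1|+|e_2|)\le C\big(\delta|v|^2+\gamma|v|\sqrt N+\gamma N\big).
\end{equation}
Assumption \eqref{eq:diss}, and the computation in Lemma \ref{lem:strict} with $Hy$ in place of $\zeta$, give
\begin{align*}
\ddt h_t(p)&\le-r|v|^2-\langle Hy,v\rangle+\mathcal E,\\
\ddt\tfrac12\langle Hy,y\rangle&\le\langle Hy,v\rangle+C\mathcal E,\\
\ddt\big(\rho^{-2}\langle p,Hy\rangle\big)&\le-\tfrac12\rho^{-2}|Hy|^2+C|v|^2+C\mathcal E.
\end{align*}
Since $H$ is invertible, a small $\varepsilon$ yields $\dot q\le-2\mu S+C\mathcal E$ for some $\mu>0$.
For small $\delta$, \eqref{eq:rem} and Young's inequality bound the last term by $\mu|v|^2+gN$.
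Finally, $\dot N\le C|y||v|+C\mathcal E$ and $|y||v|\le\rho S$.
\end{proof}

\subsection{Stabilisation}

\begin{theorem}\label{thm:stab}
Consider \eqref{eq:cl} under assumption \eqref{eq:diss}, with envelope $\rho$.
\begin{enumerate}
\item[(a)] Suppose $\sigma(t)\to\infty$, and let $0<\ell<\Upsilon_1$.
There are $C,\lambda>0$, depending only on $\Upsilon$, $r$, $\ell$ and the Lipschitz constant of $\rho$, such that $\calL(t_0)\le\ell$ implies
\begin{equation}\label{eq:rate}
\calL(t)\le C\calL(t_0)e^{-\lambda(\sigma(t)-\sigma(t_0))}\qquad\text{for }t\ge t_0.
\end{equation}
\item[(b)] Suppose $\sigma(t)/\log t\to\infty$.
Then every solution converges to $(Q_\ast,0)$ for some critical point $Q_\ast$.
The initial states for which $Q_\ast\ne I$ form a closed set of Hausdorff dimension at most $2n-1$.
From all other initial states $\calL\to0$.
\item[(c)] Suppose $\rho$ is constant and $\inert_t\ge m>0$.
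For each compact set $\calK$ of states at time $0$ there are $C,\lambda>0$, depending only on $\Upsilon$, $r$, $\rho$, $m$ and $\calK$, such that
\begin{equation}\label{eq:mean}
\int_\calK\calL(t)\,\td\mathrm{vol}\le Ce^{-\lambda t}\qquad\text{for }t\ge0.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Repeat the proof of Lemma \ref{lem:decay} from time $t_0$, with the given $\ell$.
The only possible critical value is $c=0$, so \eqref{eq:Fdecay} holds for all $t\ge t_0$.
Moreover $\frac12\calL\le F\le\calL+Z\le C\calL$, by \eqref{eq:compare} and \eqref{eq:loj}.
This proves \eqref{eq:rate}.

\medskip
(b) By Lemma \ref{lem:decay}, $\calL-c$ is rapidly decreasing.
By \eqref{eq:Ldot}, so is $\int_t^\infty|V|^2$.
The Cauchy--Schwarz inequality on the intervals $[2^jt,2^{j+1}t]$ shows that $\int_t^\infty|V|$ is rapidly decreasing too.
Thus $Q(t)$ has finite length and converges, necessarily to the critical point $Q_\ast$ of Lemma \ref{lem:decay}, and $|x|$ is rapidly decreasing in the chart at $Q_\ast$.
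The same holds for $h_t(P)=(\calL-c)+(c-\Upsilon)$, and then for $|P|$, by \eqref{eq:basic} and $\rho=O(t)$.
Summing over dyadic intervals, we find that $\gamma_0=|x|+|P|+\rho|V|$ satisfies
\begin{equation}\label{eq:tail}
\int_T^\infty t(\gamma_0+\gamma_0^2)\,\td t\to0\qquad\text{as }T\to\infty.
\end{equation}

Fix a saddle $Q_\ast$ and a small $\eta\in(0,1]$.
For an integer $T\ge1$, consider the solutions that converge to $(Q_\ast,0)$, satisfy $|x|+|P|\le\delta$ on $[T,\infty)$, and make the integral in \eqref{eq:tail} at most $\eta$.
Let $\Sigma_T$ be the set of their states at time $T$.
Every solution that converges to $(Q_\ast,0)$ is of this kind for some $T$.

Apply Lemma \ref{lem:pair} to two such solutions.
The constants below are independent of $\eta$, of $T$ and of the pair.
We have $\int_T^\infty tg\le C\eta$ and $N(t)\to0$, and hence $q(t)\to0$.
Integrating the inequality for $\dot q$ shows that $\Delta=\int_T^\infty S$ is finite, with
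\[
\mu\Delta\le q(T)+\int_T^\infty gN\,\td t.
\]
Gronwall's inequality for $N$, with $\rho(t)\le Ct$, gives $N(t)\le C(N(T)+t\Delta)$ for $t\ge T$.
Substituting this bound yields
\[
\mu\Delta\le q(T)+C\eta\,(N(T)+\Delta).
\]
If $\eta$ is small enough that $C\eta\le\mu$, it follows that
\begin{equation}\label{eq:cone}
q(T)+C\eta N(T)\ge0.
\end{equation}
Split $y(T)=y_-+y_+$ along the negative and positive eigenspaces of $H$.
After reducing $\eta$ once more, the left side of \eqref{eq:cone} is at most $-c'|y_-|^2+C_T(|y_+|^2+|p(T)|^2)$, where $c'>0$ and $C_T$ may depend on $T$.
Therefore $|y_-|\le C_T'(|y_+|+|p(T)|)$ for every pair of points of $\Sigma_T$.
The negative eigenspace is nontrivial, so $\Sigma_T$ is a Lipschitz graph over a subset of a space of dimension at most $2n-1$.

There are countably many pairs $(Q_\ast,T)$, and the flow maps are diffeomorphisms.
This proves the dimension bound.
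By (a), a solution has $Q_\ast=I$ exactly when $\calL(t)<\Upsilon_1$ for some $t$, which is an open condition on the initial state.

\medskip
(c) All constants in this part depend only on the listed data.
Solutions from $\calK$ satisfy $\calL\le\ell$ for some $\ell$, and remain in the compact set $\calK'=\{\Upsilon\le\ell,\ |P|^2\le2\rho^2\ell\}$.
On $\calK'$ the vector field is bounded, and its divergence is bounded in modulus by some $b$.

Around the equilibria in $\calK'$ choose disjoint neighbourhoods $\calU_i=\{|x|+|P|<\delta'\}$, with $\calU_0$ centred at $(I,0)$.
For small $\delta'$, part (a) applies to all states in $\calU_0$ with common constants.
Also, since $|V|\le|P|/m$, Lemma \ref{lem:pair} applies in each other $\calU_i$ with $g\le\mu/(2\rho^2)$.
Two solutions in such a $\calU_i$ therefore satisfy $\dot q\le-2\lambda_0|q|$ for some $\lambda_0>0$.

Suppose both stay in $\calU_i$, $i\ne0$, during $[t_1,t_2]$, and that at time $t_1$ one has $p=0$ and $y$ parallel to a fixed eigenvector of $H$ with negative eigenvalue.
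Then $q(t_1)=-c'|y(t_1)|^2$ with $c'>0$, and $|q(t_2)|\ge e^{2\lambda_0(t_2-t_1)}|q(t_1)|$.
As $q$ is bounded, $|y(t_1)|\le Ce^{-\lambda_0(t_2-t_1)}$.
By Fubini's theorem, the states at time $t_1$ that stay in $\calU_i$ until $t_2$ have volume at most $Ce^{-\lambda_0(t_2-t_1)}$.
By Liouville's formula, the corresponding initial states in $\calK$ have volume at most
\begin{equation}\label{eq:linger}
Ce^{bt_1-\lambda_0(t_2-t_1)}.
\end{equation}

Call an interval $[j,j+1]$, with $j$ an integer, a \emph{transit} if the solution does not remain in a single $\calU_i$ throughout it.
During a transit the solution visits the complement of $\bigcup_i\calU_i$.
Its speed is bounded, so it spends a definite part of the transit outside the neighbourhoods of radius $\delta'/2$, where $Z$ is bounded below.
By \eqref{eq:F}, each transit lowers the bounded function $F$ by a definite amount.
Hence no solution from $\calK$ has more than $k$ transits, for a fixed integer $k$.

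Choose an integer $\vartheta\ge2$ with $\lambda_0(\vartheta-1)\ge b+1$.
Let $t\ge\vartheta^{k+1}$ and $s=\lfloor t\vartheta^{-k-1}\rfloor$.
For each solution, one of the $k+1$ intervals $[s\vartheta^j,s\vartheta^{j+1}]$, $0\le j\le k$, contains no transit, and the solution stays in one $\calU_i$ during that interval.
If $i=0$, then (a) and $s\vartheta^j\le t/2$ give $\calL(t)\le Ce^{-\lambda t}$.
By \eqref{eq:linger}, the initial states for which $i\ne0$ have total volume at most $Ce^{-s}$, and $\calL\le\ell$ for these.
This proves \eqref{eq:mean} for $t\ge\vartheta^{k+1}$.
Smaller times are covered by increasing $C$.
\end{proof}

\section{Error Systems}
\label{sec:error}

The plant is the fully actuated Lie-Poisson system
\begin{equation}\label{eq:plant}
\dot Q=QV,\qquad\dot P=\ad_V^\ast P+\tau,\qquad V=\inert^{-1}P,
\end{equation}
with a constant symmetric positive-definite inertia $\inert$.
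A \emph{reference} is a solution $(Q_d,P_d)$ on $[0,\infty)$, with velocity $V_d$ and continuous input $\tau_d$.
Write $A=\Ad_{Q_d}$, $\tilde V=V-V_d$ and $\tilde P=P-P_d$.
The error variables and error inertia of \cite{H25} are
\[
Q_E=QQ_d^{-1},\qquad V_E=A\tilde V,\qquad P_E=A^{-\ast}\tilde P,\qquad\bar\inert_t=A^{-\ast}\inert A^{-1}.
\]
For a symmetric positive-definite damping tensor $\calR$, the EqT control in body coordinates is
\begin{equation}\label{eq:eqt}
\tau=\tau_d-\ad_{\tilde V}^\ast P_d-\ad_{V_d}^\ast\tilde P-A^\ast\calR A\tilde V-A^\ast\zeta(Q_E).
\end{equation}
The next lemma restates Lemmas 5.1 and 6.1 of \cite{H25} for the closed loop.
We include a direct verification.

\begin{lemma}\label{lem:error}
Under \eqref{eq:eqt}, the pair $(Q_E,P_E)$ solves \eqref{eq:cl} with inertia $\bar\inert_t$ and $D_t=\calR+B_t$, where
\[
B_t=\ad_{AV_d}^\ast\bar\inert_t=(\ad_{V_d}A^{-1})^\ast\inert A^{-1}.
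\]
Moreover, $D_t+\frac12\dot{\bar\inert}_t$ has the same quadratic form as $\calR$.
\end{lemma}

\begin{proof}
One has $\dot Q_E=Q\tilde VQ_d^{-1}=Q_EV_E$.
Expanding $\ad_V^\ast P-\ad_{V_d}^\ast P_d$ and substituting \eqref{eq:eqt} gives
\begin{equation}\label{eq:body}
\dot{\tilde P}=\ad_{\tilde V}^\ast\tilde P-A^\ast\big(\calR V_E+\zeta(Q_E)\big).
\end{equation}
Now $\tilde P=A^\ast P_E$, $\dot A=\ad_{AV_d}A$ and $\ad_{\tilde V}^\ast A^\ast=A^\ast\ad_{V_E}^\ast$.
Hence
\[
\dot P_E=\ad_{V_E}^\ast P_E-\ad_{AV_d}^\ast P_E-\calR V_E-\zeta(Q_E).
\]
The last assertion follows from $\dot{\bar\inert}_t=-B_t-B_t^\ast$.
\end{proof}

The energy of the error system is
\[
\calL=\tfrac12\langle\tilde P,\inert^{-1}\tilde P\rangle+\Upsilon(Q_E),\qquad\dot\calL=-\langle\calR V_E,V_E\rangle.
\]
We say that a solution \emph{tracks} the reference if $\calL\to0$, that is, if $QQ_d^{-1}\to I$ and $P-P_d\to0$.
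When $Q_d$ is bounded this implies $Q-Q_d\to0$.
The reference is \emph{tracked locally} if all solutions starting in some neighbourhood of $(Q_d(0),P_d(0))$ track it.

\section{Tracking Control for Lie-Poisson Systems}
\label{sec:tracking}

Define the \emph{growth index} of a reference by
\begin{equation}\label{eq:kappa}
\kappa(t)=1+\|A^{-1}\|+\|(\ad_{V_d}A^{-1})^\ast\inert A^{-1}\|,\qquad A=\Ad_{Q_d(t)}.
\end{equation}

\begin{theorem}\label{thm:main}
Apply the control \eqref{eq:eqt} to the plant \eqref{eq:plant}, with any navigation function $\Upsilon$ and any positive-definite damping $\calR$.
Let $\rho\ge\kappa$ be Lipschitz and let $\sigma(t)=\int_0^t\rho^{-2}$.
\begin{enumerate}
\item[(a)] If $\sigma(t)\to\infty$, then every solution with $\calL(t_0)<\Upsilon_1$ at some time $t_0$ tracks the reference, and \eqref{eq:rate} holds on each energy range $\calL(t_0)\le\ell<\Upsilon_1$.
In particular, $(Q_E,\tilde P)=(I,0)$ is asymptotically stable.
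\item[(b)] If $\sigma(t)/\log t\to\infty$, then the reference is tracked from every initial state outside a closed set of Hausdorff dimension at most $2n-1$.
For these solutions $\calL=O(e^{-\lambda\sigma(t)})$ with $\lambda>0$, and also $Q_d^{-1}Q\to I$ and $P_E\to0$.
Such a $\rho$ exists whenever $\kappa(t)=o(\sqrt t)$.
\item[(c)] Suppose $\|A\|$, $\|A^{-1}\|$ and $|V_d|$ are at most $L$ for all time.
Then (a) and (b) hold with constant $\rho$, and hence with exponential rates.
In addition, \eqref{eq:mean} holds for every compact set $\calK$ of initial errors $(Q_E,P_E)$, with constants depending only on $\inert$, $\Upsilon$, $\calR$, $\calK$ and $L$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:error}, the error system satisfies \eqref{eq:diss} with $r$ the least eigenvalue of $\calR$.
Since $\|\bar\inert_t\|\le\|\inert\|\kappa^2$ and $\|D_t\|\le\|\calR\|+\kappa$, a fixed multiple of $\rho$ is an envelope.
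This only rescales $\sigma$.
In case (c), $\kappa$ is bounded above and $\bar\inert_t$ is bounded below in terms of $\inert$ and $L$.
The map $(Q,P)\mapsto(Q_E,P_E)$ is a diffeomorphism at each time, so Theorem \ref{thm:stab} gives all the statements about $\calL$ and the exceptional set.

In case (b), $\calL$ is rapidly decreasing and $\|A^{-1}\|=O(t)$.
Thus $P_E=A^{-\ast}\tilde P\to0$ and $Q_d^{-1}Q=\exp(A^{-1}\log Q_E)\to I$.
Finally, suppose $\kappa=o(\sqrt t)$.
For each $\epsilon\in(0,1]$ choose $C_\epsilon$ with $\kappa\le C_\epsilon+\epsilon\sqrt{1+t}$, and let $\rho$ be the infimum of these majorants.
Then $\rho$ is Lipschitz and $o(\sqrt t)$, so $\sigma(t)/\log t\to\infty$.
\end{proof}

\begin{example}
If $\grpG$ is compact, then $\kappa\le C(1+|V_d|)$, so every reference with $|V_d|=o(\sqrt t)$ is tracked almost globally.
For a pure translation $x_d(t)$ in $\SE(2)$ or $\SE(3)$ one has $\ad_{V_d}A^{-1}=\ad_{V_d}$, because the translations form an abelian ideal.
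Hence
\begin{equation}\label{eq:transl}
\kappa\le C(1+|x_d|)(1+|\dot x_d|),
\end{equation}
and every translation with bounded speed and $|x_d|=o(\sqrt t)$ is tracked almost globally.
\end{example}

The argument is insensitive to the choice of gyroscopic terms.

\begin{corollary}\label{cor:gt}
Suppose $A$ and $A^{-1}$ are bounded.
In \eqref{eq:eqt}, replace $A^\ast\calR A$ by a continuous family $K_t$ with $\langle K_tU,U\rangle\ge r_0|U|^2$ and $\|K_t\|\le C_0(1+|V_d|)$, where $r_0>0$.
Then Theorem \ref{thm:main} holds with $\kappa=1+|V_d|$, and with $r_0,C_0$ in place of $\calR$ in the constants.
This includes the geometric tracking control
\[
\tau=\inert(\dot V_d+\nabla_VV_d)-K\tilde V-A^\ast\zeta(Q_E)
\]
of \cite{BL}, in the right-invariant form used in \cite{H25}.
Here $K$ is positive definite and $\nabla$ is the Levi-Civita connection of the kinetic energy metric, restricted to left-invariant vector fields.
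\end{corollary}

\begin{proof}
The computation in Lemma \ref{lem:error} now gives $D_t=A^{-\ast}K_tA^{-1}+B_t$.
This satisfies \eqref{eq:diss} and has norm at most $C(1+|V_d|)$, so the same proof applies.
The identity $\inert\nabla_UU=-\ad_U^\ast\inert U$ shows that the geometric control corresponds to $K_t=K+\inert\nabla_{V_d}$.
The operator $\inert\nabla_{V_d}$ is skew because the connection is metric.
\end{proof}

Faster references can be handled by increasing the gains.

\begin{corollary}\label{cor:schedule}
For every reference there is a nondecreasing $C^1$ function $\nu\ge\kappa^2$ with $\dot\nu=o(\nu^2)$.
For any such $\nu$, replace $\calR$ and $\zeta$ in \eqref{eq:eqt} by $\nu^2\calR$ and $\nu^3\zeta$.
Then the reference is tracked from every initial state outside a closed null set.
\end{corollary}

\begin{proof}
One choice is $1/\nu(t)=\int_t^\infty e^{-t'}(\max_{[0,t']}\kappa)^{-2}\,\td t'$.
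In the new time $s=\int_0^t\nu$, the pair $(Q_E,P_E/\nu^2)$ solves \eqref{eq:cl} with velocity $V_E/\nu$ and coefficients
\[
\hat\inert=\bar\inert_t/\nu,\qquad\hat D=\calR+\nu^{-2}B_t+2\dot\nu\nu^{-3}\bar\inert_t.
\]
Both are bounded.
The quadratic form of $\hat D+\frac12\td\hat\inert/\td s$ is that of $\calR+\frac32\dot\nu\nu^{-3}\bar\inert_t$, so \eqref{eq:diss} holds.
By Theorem \ref{thm:stab}(a) and (b), the rescaled energy is $O(e^{-\lambda s})$ outside a closed null set.
That energy is at least $\nu^{-3}\calL$.
Since $\td(\log\nu)/\td s=\dot\nu/\nu^2\to0$, one has $\log\nu=o(s)$, and so $\calL\to0$.
\end{proof}

\section{Attitude control on $\SO(3)$}
\label{sec:so3}

Identify $\mathfrak{so}(3)$ with $\R^3$ by $u^\times v=u\times v$, so that $\ad_u^\ast P=-u\times P$.
For spins about a fixed axis, the test in Theorem \ref{thm:main}(a) is exact for every rigid body and every choice of gains.

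\begin{theorem}\label{thm:spin}
Let $\grpG=\SO(3)$, with arbitrary $\inert$, $\Upsilon$ and $\calR$.
Let $e\in\R^3$ be a unit vector, and let $\omega:[0,\infty)\to[1,\infty)$ be $C^1$ with bounded derivative.
The control \eqref{eq:eqt} tracks the reference $Q_d(t)=\exp\big((\int_0^t\omega)\,e^\times\big)Q_d(0)$ locally if and only if $\int_0^\infty\omega^{-2}=\infty$.
\end{theorem}

\begin{proof}
Since $\kappa\le C\omega$, sufficiency follows from Theorem \ref{thm:main}(a).
Suppose the integral is finite.
As $\omega$ is Lipschitz it tends to infinity, so
\[
\eta=\sup_{t\ge T}\omega(t)^{-2}+\int_T^\infty\omega^{-2}
\]
tends to zero as $T\to\infty$.
Drop the subscript $E$.
The inertia $\bar\inert_t$ is bounded above and below, and
\[
\dot P=-V\times P+\omega\,e\times P-\calR V-\zeta.
\]
Let $H$ be the Hessian of $\Upsilon$ at $I$, and put $k=\langle e,He\rangle>0$ and $z=\langle e,\zeta\rangle$.
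The map $\zeta$ is a local diffeomorphism at $I$.
We may therefore start at time $T$ with $P=0$, $z=0$ and arbitrarily small energy $\ell>0$.
For $t\ge T$, the quantities $|\zeta|$, $|V|$ and the distance from $Q$ to $I$ are at most $C\sqrt\ell$.
All constants here are independent of $T$ and of small $\ell$.

The vector $\zeta'=\zeta-zHe/k$ is orthogonal to $e$, so $s=-\omega^{-1}e\times\zeta'$ satisfies $\omega\,e\times s=\zeta'$.
Set $p=P-s$ and $u=\bar\inert_t^{-1}p$.
Then
\[
\dot p=\omega\,e\times p-\calR u-zHe/k+f_1,\qquad\dot z=\langle He,u\rangle+f_2,
\]
where $f_1=-V\times P-\calR\bar\inert_t^{-1}s-\dot s$ and $f_2=\langle He,\bar\inert_t^{-1}s\rangle+\langle e,\dot\zeta-HV\rangle$.
Using the bound on $\dot\omega$, we obtain
\[
|s|\le C\sqrt\ell/\omega,\qquad|f_1|+|f_2|\le C(\sqrt\ell+1/\omega)|V|+C\sqrt\ell/\omega.
\]
By the last assertion of Lemma \ref{lem:error},
\[
\ddt\Big(h_t(p)+\frac{z^2}{2k}\Big)=-\langle\calR u,u\rangle+\langle f_1,u\rangle+\frac{zf_2}{k}.
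\]
The equation $\langle e,\dot p\rangle=-\langle e,\calR u\rangle-z+\langle e,f_1\rangle$ has no term of size $\omega$.
For a small fixed $\varepsilon>0$, the function $W=h_t(p)+z^2/(2k)+\varepsilon z\langle e,p\rangle$ is therefore nonnegative and satisfies
\[
\dot W\le-c'(|u|^2+z^2)+C(|f_1|^2+|f_2|^2),\qquad W(T)\le C\eta\ell,
\]
with $c'>0$.
Integrating, and using $|V|\le|u|+C|s|$, gives
\[
\int_T^\infty|V|^2\le C\eta\ell+C(\ell+\eta)\int_T^\infty|V|^2.
\]
The integral is finite by \eqref{eq:Ldot}.
For a large fixed $T$ and all small $\ell$, it follows that $\int_T^\infty\langle\calR V,V\rangle\le\ell/2$, and so $\calL\ge\ell/2$ for all time.
As $\ell\to0$, the errors of these solutions at time $0$ tend to $(I,0)$, by continuity of the flow.
\end{proof}

\begin{remark}
A spin-up about a principal axis with $\omega=1+t$ is produced by a constant torque, and it is not tracked locally.
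Its configuration and adjoint operators are bounded.
Thus the velocity bound used in the proof of \cite[Theorem 6.2]{H25}, although absent from the statement there, cannot simply be omitted.
\end{remark}

\section{Planar motion}
\label{sec:planar}

Let $\grpG_k=\SO(2)\ltimes\bbC^k$, where the angle $\theta$ acts by $e^{i\theta}$, so that $\grpG_1=\SE(2)$.
We use the standard real inner product on the Lie algebra $\R\times\bbC^k$ and take $\inert$ to be the identity.
Let
\[
\Upsilon(\theta,x)=1-\cos\theta+\Psi(x),\qquad\calR=\diag(1,\Lambda),
\]
where $\Psi$ is a navigation function on $\bbC^k$ and $\Lambda$ is a positive diagonal $k\times k$ matrix.
Write $Q_d=(\theta_d,x_d)$, $Q_E=(\theta,x)$, $\tilde V=(a,\tilde v)$ and $V_E=(a,v)$.
By Appendix \ref{app}, the closed loop is
\begin{equation}\label{eq:planar}
\begin{aligned}
\dot\theta&=a,&\dot a&=-a-\sin\theta+\langle f,ix_d\rangle,&v&=e^{i\theta_d}\tilde v-iax_d,\\
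\dot x&=e^{i\theta}v,\quad&\dot{\tilde v}&=-ia\tilde v-e^{-i\theta_d}f,&\quad f&=\Lambda v+e^{-i\theta}\nabla\Psi(x).
\end{aligned}
\end{equation}

\subsection{Translation along a line}

The integral test is also exact when the velocity is bounded and the configuration grows.

\begin{theorem}\label{thm:line}
Let $k=1$, $\Lambda=1$ and $\Psi=|x|^2/2$.
Let $b:[0,\infty)\to[1,\infty)$ be $C^2$ and nondecreasing, with bounded derivative.
The control \eqref{eq:eqt} tracks $Q_d=(0,b(t))$ locally if and only if $\int_0^\infty b^{-2}=\infty$.
In particular, the constant-speed motion $b=1+t$ is not tracked locally.
\end{theorem}

\begin{proof}
Sufficiency follows from \eqref{eq:transl} and Theorem \ref{thm:main}(a).
Suppose the integral is finite, so that $b\to\infty$.
Start at time $T$ with $a=0$, $\tilde v=x=0$ and $1-\cos\theta=\ell\in(0,1]$.
For $t\ge T$, each of $|a|$, $|\tilde v|$ and $|\sin\theta|$ is at most $\sqrt{2\ell}$.
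Denote real and imaginary parts by subscripts $1$ and $2$.
Then $v_1=\tilde v_1$ and $v_2=\tilde v_2-ab$, so
\begin{equation}\label{eq:a}
|a|\le(|v|+\sqrt{2\ell})/b.
\end{equation}
From \eqref{eq:planar},
\[
\dot v_1=a\tilde v_2-f_1,\qquad\dot v_2=-(1+b^2)f_2+b(a+\sin\theta)-av_1-a\dot b.
\]
Let $W=\frac12\big(v_1^2+v_2^2/(1+b^2)+|x|^2\big)$, and note that $\ddt\frac12|x|^2=\langle f-v,v\rangle$.
Using $\dot b\ge0$ and \eqref{eq:a}, for large $T$ we obtain
\[
\dot W\le-|v|^2+av_1\tilde v_2+v_2\,\frac{b(a+\sin\theta)-av_1-a\dot b}{1+b^2}\le-\tfrac12|v|^2+\frac{C\ell}{b^2},
\]
with $C$ independent of $T$ and $\ell$.
Since $W(T)=0$, this and \eqref{eq:a} give $\int_T^\infty(a^2+|v|^2)\le C\ell\int_T^\infty b^{-2}$.
The left side is the total loss of energy, and the right side is at most $\ell/2$ for a large fixed $T$.
Letting $\ell\to0$ finishes the proof as in Theorem \ref{thm:spin}.
\end{proof}

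\subsection{A saddle that attracts an open set}

In an autonomous system, damping destroys the gyroscopic stabilisation of a saddle \cite{BKMR}.
One might expect Theorem \ref{thm:main}(b) to hold under the weaker hypothesis of part (a).
The following example shows that it does not.
It has three complex modes.
A slowly decaying mode $z$ resonantly couples the unstable mode $u$ to a strongly damped mode $w$, which drains it.
The mode $z$ plays the part of the external drive in sideband cooling \cite{BG}.

\begin{theorem}\label{thm:trap}
Let $c>0$ and $\omega(t)=c\sqrt{1+t}$, and consider the reference $Q_d=(\int_0^t\omega,0)$ on $\grpG_3$.
There are a navigation function and a constant positive-definite damping tensor for which, under \eqref{eq:eqt}, the error converges to a saddle from a nonempty open set of initial states.
\end{theorem}

Here $Q_d$ is bounded and $\kappa=2+\omega$.
The choice $\rho=\kappa$ gives $\sigma(t)/\log t\to c^{-2}$.
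Thus the reference is tracked locally, and the infinite limit in Theorem \ref{thm:main}(b) cannot be replaced by any finite lower bound that is independent of the system.

\begin{proof}
\emph{The gains.}
Choose a smooth function $\varphi$ on $[0,\infty)$ that equals $-s^2/2$ near $0$ and tends to infinity, with $\varphi'<0$ on $(0,1)$, $\varphi'>0$ on $(1,\infty)$ and $\varphi''(1)>0$.
Let $\chi$ be smooth, supported in $(1/2,2)$ and equal to $1$ near $1$.
For small $\epsilon>0$, the function
\[
\psi(se^{i\phi})=\varphi(s)-\varphi(1)+\epsilon\,(1+\chi(s)\cos\phi)
\]
is a proper Morse function on $\bbC$ with critical points $0$, $1$ and $-1$.
Its only local minimum is $\psi(-1)=0$.
Put
\[
\Phi(z,u,w)=\tfrac32|z|^2+\psi(u)+|w+zu|^2,\qquad\Psi(x)=\Phi(x-(0,1,0)).
\]
The global coordinates $(z,u,w+zu)$ show that $\Psi$ is a navigation function, and that $\Phi$ has a nondegenerate critical point of index two at the origin.
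Near the origin,
\begin{equation}\label{eq:grad}
\nabla\Phi=(\Phi_z,\Phi_u,\Phi_w)=\big(3z+2\bar u(w+zu),\ -u+2\bar z(w+zu),\ 2(w+zu)\big).
\end{equation}
Take $\Lambda=d\,\diag(1,1,9)$ with $d=c^2/15$.

By \eqref{eq:planar}, the angle satisfies $\ddot\theta=-\dot\theta-\sin\theta$, so $(\theta,\dot\theta)\to0$ from a neighbourhood of zero.
Independently of the angle, $\xi=x-(0,1,0)$ satisfies
\begin{equation}\label{eq:xi}
\ddot\xi+(\Lambda-i\omega)\dot\xi+\nabla\Phi(\xi)=0.
\end{equation}
It suffices to find, at some time $T$, a nonempty open set of data from which $(\xi,\dot\xi)\to0$.

\medskip
\emph{Slow and fast variables.}
Let $\Gamma=(\Lambda-i\omega)^{-1}$.
Then $\Gamma=i/\omega+\Lambda/\omega^2+O(\omega^{-3})$ and $\dot\Gamma=O(\omega^{-3})$.
Define
\[
y=\dot\xi+\Gamma\nabla\Phi(\xi),\qquad X=\xi+\Gamma y,\qquad\mathcal F=\ddt\big(\Gamma\nabla\Phi(\xi)\big).
\]
Equation \eqref{eq:xi} gives the exact relations
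\begin{equation}\label{eq:Xy}
\dot y=-(\Lambda-i\omega)y+\mathcal F,\qquad\dot X=-\Gamma\nabla\Phi(\xi)+\dot\Gamma y+\Gamma\mathcal F.
\end{equation}
From now on $(z,u,w)$ denotes the components of $X$.
Set
\begin{gather*}
M=|z|^2+|w|^2,\qquad N=|u|^2+|w|^2,\qquad J=\operatorname{Im}(\bar wzu),\\
Y=\frac NM-\frac{9dJ}{\omega M^2},\qquad\eta=\sqrt M+\frac1{\omega\sqrt M}.
\end{gather*}
The quantities $M$ and $N$ are the Manley--Rowe invariants of the undamped three-wave interaction.
We claim that, for small $\eta_0>0$, the conditions
\begin{equation}\label{eq:region}
\eta<\eta_0,\qquad N<M/4,\qquad Y<1/8,\qquad|y|<\sqrt M/\omega
\end{equation}
persist once they hold.
They include the requirement $M>0$.

\medskip
\emph{Estimates.}
Suppose \eqref{eq:region} holds with non-strict inequalities.
Implied constants below depend only on $c$ and $\Phi$.
We have $1/\omega\le\eta^2$, $|X|=O(\sqrt M)$ and $|\xi-X|=O(\sqrt M/\omega^2)$.
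Hence $\dot\xi=O(\sqrt M/\omega)$ and $\mathcal F=O(\sqrt M/\omega^2)$, and \eqref{eq:Xy} gives
\begin{equation}\label{eq:slow}
\dot X=-\Big(\frac i\omega+\frac\Lambda{\omega^2}\Big)\nabla\Phi(X)+O\Big(\frac{\sqrt M}{\omega^3}\Big).
\end{equation}
Put $\alpha=|u|^2/M$ and $\beta=|w|^2/M$, so that $\alpha+\beta\le1/4$ and $|z|^2=(1-\beta)M$.
By \eqref{eq:grad}, the quantities
\[
\bar z\Phi_z+\bar w\Phi_w=3|z|^2+2|w+zu|^2,\qquad\bar u\Phi_u+\bar w\Phi_w=-|u|^2+2|w+zu|^2
\]
are real.
The term $i/\omega$ in \eqref{eq:slow} therefore contributes nothing to $\dot M$ or $\dot N$, and
\begin{equation}\label{eq:MN}
\omega^2\dot M/M=-d(6+30\beta)+O(\eta),\qquad\omega^2\dot N/M=d(2\alpha-36\beta)+O(\eta).
\end{equation}
For $J$ we use the identity
\[
\overline{\Phi_w}\,zu-\bar w\Phi_zu-\bar wz\Phi_u=2|z|^2|u|^2-2(|z|^2+|u|^2)(|w|^2+\bar wzu),
\]
in which the cubic terms have cancelled because $2-3+1=0$.
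By \eqref{eq:slow}, $\omega\dot J$ is the real part of this expression, up to $O(M^{3/2}/\omega)$.
Thus
\begin{equation}\label{eq:J}
\omega\dot J/M^2=2\alpha(1-2\beta)-2\beta(1-\beta)+O(\eta).
\end{equation}
Also $J/(\omega M^2)=O(\eta)$ and $\ddt\log(\omega M^2)=O(\omega^{-2})$.
It follows that $Y=\alpha+\beta+O(\eta)$, and \eqref{eq:MN} and \eqref{eq:J} give
\begin{align}
\frac{\omega^2}{d}\dot Y&=2\alpha-36\beta+(\alpha+\beta)(6+30\beta)-18\alpha(1-2\beta)+18\beta(1-\beta)+O(\eta)\notag\\
&\le(2+6-9)\alpha+(-36+6+\tfrac{15}2+18)\beta+O(\eta)
\le-(\alpha+\beta)+O(\eta).\label{eq:Y}
\end{align}
Finally, $6\le6+30\beta\le\frac{27}2$.
For small $\eta_0$, \eqref{eq:MN} therefore gives
\begin{equation}\label{eq:M}
-\frac{14d}{\omega^2}\le\ddt\log M\le-\frac{5d}{\omega^2},\qquad\text{while}\qquad\ddt\log\omega^2=\frac{15d}{\omega^2}.
\end{equation}

\medskip
\emph{Invariance.}
Suppose there is a first time at which one of the conditions in \eqref{eq:region} becomes an equality.
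It is not the first condition, since by \eqref{eq:M} $M$ decreases and $\omega^2M$ increases, so that $\eta$ decreases.
It is not the second, since $N/M\le1/8+O(\eta)$.
It is not the third, since $Y=1/8$ implies $\dot Y<0$ by \eqref{eq:Y}.
If $|y|=\sqrt M/\omega$, then $\mathcal F=O(|y|/\omega)$, and \eqref{eq:Xy} and \eqref{eq:M} give
\[
\ddt\log\frac{\omega|y|}{\sqrt M}\le-d+O(1/\omega)<0.
\]
This excludes the fourth condition and proves the claim.

Take $z_0=\eta_0/4$, and take $T$ so large that $1/(\omega(T)z_0)<\eta_0/4$.
The state with $\xi=(z_0,0,0)$ and $y=0$ satisfies \eqref{eq:region} at time $T$, and so do all nearby states.
For each of them, \eqref{eq:M} gives $M=O(t^{-1/3})$.
Hence $\xi\to0$ and $\dot\xi\to0$.
Pulling this open set back to time $0$ completes the proof.
\end{proof}

\section{Conclusion}

We have shown that the EqT control, built from any navigation function and any positive-definite damping, tracks almost globally whenever the growth index of the reference is $o(\sqrt t)$.
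When the reference velocity and adjoint operators are bounded, the convergence is also exponential in the mean.
Local tracking survives under a weaker integral test.
Both conditions are sharp over the class of systems considered, and they are different: at growth of order $\sqrt t$, a locally stable reference can coexist with a saddle that attracts an open set.
That example is seven-dimensional, and we do not know whether the same behaviour occurs on $\SO(3)$.

\appendix

\section{Structure of the planar groups}
\label{app}

Represent $(\theta,x)\in\grpG_k$ and an element $(a,v)$ of its Lie algebra by
\[
\begin{pmatrix}e^{i\theta}I_k&x\\0&1\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}iaI_k&v\\0&0\end{pmatrix}.
\]
The kinematics $\dot Q=QV$ read $\dot\theta=a$ and $\dot x=e^{i\theta}v$.
Matrix multiplication and duality give
\begin{align*}
\ad_{(a,v)}(a',v')&=(0,\ iav'-ia'v),&\ad_{(a,v)}^\ast(\pi,p)&=(-\langle p,iv\rangle,\ -iap),\\
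\Ad_{(\theta,x)}(a,v)&=(a,\ e^{i\theta}v-iax),&\Ad_{(\theta,x)}^\ast(\pi,p)&=(\pi-\langle p,ix\rangle,\ e^{-i\theta}p).
\end{align*}
For the potential of Section \ref{sec:planar}, $\zeta(\theta,x)=(\sin\theta,\ e^{-i\theta}\nabla\Psi(x))$.
With the identity as inertia, $\tilde P=\tilde V$ and $\ad_{\tilde V}^\ast\tilde P=(0,-ia\tilde v)$.
Substituting these formulae into \eqref{eq:body} gives \eqref{eq:planar}.

\end{document}
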